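\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\ps}{\hat{p}_S}
\newcommand{\KL}{\mathrm{KL}(\hat{p}_S \,\|\, p^0)}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\pr}[1]{\left( #1 \right)}
\newcommand{\br}[1]{\left[ #1 \right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Efron-Stein PAC-Bayesian Inequalities from One Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the semi-empirical Efron-Stein inequalities of Kuzborskij and Szepesv\'ari and of their PAC-Bayesian versions, with slightly better constants.
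It rests on two elementary properties of $\Phi(a,v)=v^{-1/2}e^{a^2/(2v)}$: this function is log-convex, and its average over the two points $(a\pm u,v+u^2)$ is at most $\Phi(a,v)$.
The argument needs no Chernoff parameter, no mixture over such a parameter, and no theorem on self-normalized processes.
The version for abstract canonical families also follows, with one Gaussian integral to translate its hypothesis.
\end{abstract}

\section{Introduction}
Let $S=(X_1,\dots,X_n)$ be a tuple of independent random elements with values in $\sZ=\sZ_1\times\dots\times\sZ_n$, and let $f:\sZ\to\R$ be such that $f(S)$ is integrable. Our subject is the deviation
\[
  \Delta=f(S)-\E[f(S)]~.
\]
Write $S^{(k)}$ for the tuple obtained by putting an independent copy $X_k'$ in place of $X_k$.
\citet{KS19} showed that, with no further assumption, $\Delta$ is controlled by the \emph{semi-empirical Efron-Stein variance proxy}
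\begin{equation}
  \label{eq:V}
  V=\sum_{k=1}^n\E\br{(f(S)-f(S^{(k)}))^2\,\middle|\,X_1,\dots,X_k}~.
\end{equation}
Their result extends to a class of functions $(f_\vartheta)_{\vartheta\in\Theta}$, with deviations $\Delta_\vartheta$ and proxies $V_\vartheta$.
Suppose that $\theta$ is drawn from a data-dependent \emph{posterior} $\ps$, and fix a \emph{prior} $p^0$.
For fixed $y>0$ and $x\ge2$, with probability at least $1-e^{-x}$,
\begin{equation}
  \label{eq:KS1}
  |\E[\Delta_\theta\,|\,S]|\le\sqrt{2\pr{y+\E[V_\theta\,|\,S]}\pr{\KL+x+\frac x2\ln\pr{1+\frac{\E[V_\theta\,|\,S]}{y}}}}~.
\end{equation}
There is also a scale-free form: for $x\ge0$, with probability at least $1-2e^{-x}$,
\begin{equation}
  \label{eq:KS2}
  |\E[\Delta_\theta\,|\,S]|\le\sqrt{2\pr{\E[V_\theta]+\E[V_\theta\,|\,S]}\pr{\KL+2x}}~.
\end{equation}
Their Theorem~1 is the case of a single function, where the divergence vanishes and the failure probability in \eqref{eq:KS2} improves to $\sqrt2e^{-x}$.
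Their Theorem~3 gives \eqref{eq:KS1} and \eqref{eq:KS2} for every \emph{canonical family}, that is, for any random variables $\Delta_\vartheta$ and $V_\vartheta\ge0$ satisfying
\begin{equation}
  \label{eq:canonical}
  \E\br{e^{\lambda\Delta_\vartheta-\lambda^2V_\vartheta/2}}\le1\qquad\text{for all }\lambda\in\R,\ \vartheta\in\Theta~.
\end{equation}

The original proof and the streamlined account of \citet{Riv21} go through the same stages.
They first establish \eqref{eq:canonical} for the Efron-Stein proxy, and settle the case of one function by quoting a theorem on self-normalized processes.
For a class of functions, they change measure for each $\lambda$ and then integrate $\lambda$ against a Gaussian density.
Reaching \eqref{eq:KS2} takes three more steps: a Cauchy-Schwarz estimate with a case split, a lemma converting it into a subgaussian moment-generating function, and a Chernoff optimization.

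\subsection{Our Contribution}
\paragraph{A shorter proof.}
We work throughout with the function
\begin{equation}
  \label{eq:Phi}
  \Phi(a,v)=\frac1{\sqrt v}\exp\pr{\frac{a^2}{2v}}~,\qquad a\in\R,\ v>0~.
\end{equation}
One line of algebra lets the martingale argument run on $\Phi$ itself, so $\lambda$ is never introduced and never has to be integrated out.
Since $\Phi$ is log-convex, the passage from one function to a posterior is Jensen's inequality.
The three extra steps for \eqref{eq:KS2} are replaced by the inequality of arithmetic and geometric means (AM-GM), followed by Markov's inequality.
The complete proof consists of Sections~\ref{sec:proof_lemma} and~\ref{sec:proof_theorem}.

\paragraph{No loss of strength.}
Theorem~\ref{thm:pac} gives \eqref{eq:KS1} for all $x\ge0$, with $1/2$ in place of $x/2$ before the logarithm.
It gives \eqref{eq:KS2} with $3x/2$ in place of $2x$ and with failure probability $\frac43e^{-x}$.
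It applies both to Efron-Stein proxies and to arbitrary canonical families.
Because $\frac43<\sqrt2$, it contains Theorems~1 and~3 of \citet{KS19} at once.

\subsection{Proof Ideas}
Reveal $X_1,\dots,X_n$ one at a time, and follow the point $(a,v)$ that records the deviation and the variance proxy accumulated so far.
It starts at $(0,y)$ and ends at $(\Delta,y+V)$.
Each of its steps is the conditional mean of a vector $(u,u^2)$, where $u=f(S)-f(S^{(k)})$ is symmetric given the past.
A symmetric step along this parabola does not increase the expectation of $\Phi$.
By convexity, neither does replacing the step by its conditional mean.
Averaging over a posterior is one more conditional mean, and exchanging the posterior for the prior costs the divergence between them.

\subsection{Additional Related Work}
The function $\Phi$ is classical. It is the normal mixture of \citet{Rob70}, and \citet{dKL04} derived our condition \eqref{eq:bounded} from \eqref{eq:canonical} by the integral recalled in Section~\ref{sec:proof_theorem}.
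The use of $\cosh t\le e^{t^2/2}$ for symmetric increments is as in \citet{dlP99}.
We take from \citet{KS19} the representation of martingale differences through $f(S)-f(S^{(k)})$, and the idea of applying Jensen's inequality before exchanging $X_k$ and $X_k'$.

Checking a one-step inequality for an explicit potential is Burkholder's method; see \citet{FRS18} for its use in online learning.
The algebra in Lemma~\ref{lem:Phi} is the scalar form of the one-step estimate for the forecaster of \citet{Vov01} and \citet{AW01}, whose relation to self-normalized martingales is discussed by \citet{CQRZ26}.
A similar potential, for bounded increments, was introduced by \citet{MK20} and used for concentration by \citet{Mha20}.
Passing a convex function through the change of measure of \citet{DV75} is standard in PAC-Bayesian analysis \citep{GLLM09}.
For averages of bounded variables, \citet{JJKO23} also remove the tuning parameter before changing measure.
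What we add is the observation that the convexity of $\Phi$ handles both the conditional expectations in \eqref{eq:V} and the posterior average, and the short proof that results.

The improved form of \eqref{eq:KS1} is already known.
It is stated by \citet{KVGS21} for one function, and by \citet[Theorem~A.6]{FRKP22} for posteriors, in both cases building on \citet{KS19}.
Our AM-GM step is a pointwise substitute for H\"older's inequality, and the factor $3/2$ that it produces also occurs in a related bound of \citet{dP09} for a single pair.
\citet{CWR23} give a general treatment of PAC-Bayesian bounds through supermartingales and mixtures.

\paragraph{Organization.}
Section~\ref{sec:concentration} treats a fixed function and proves the key lemma.
Section~\ref{sec:pac} derives all the tail bounds.
Appendix~\ref{sec:other}, which is not needed for them, recovers the moment bounds of \citet[Theorem~4]{KS19}.

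\section{Preliminaries}
We write $\E_k$ for expectation conditional on $X_1,\dots,X_k$, with $\E_0=\E$.
The Kullback-Leibler divergence is $\mathrm{KL}(p\,\|\,q)=\int\ln(\mathrm dp/\mathrm dq)\diff p$ if $p\ll q$, and $+\infty$ otherwise.
Variance proxies may be infinite. We set $\Phi(a,\infty)=0$, and read an upper bound containing an infinite proxy or divergence as $+\infty$.
As usual, families indexed by $\vartheta$, including posterior densities, are taken to be jointly measurable.
We assume $\E[|\Delta_\theta|\,|\,S]<\infty$ almost surely, so that the quantity being bounded is defined.

\section{Semi-Empirical Concentration Inequalities}
\label{sec:concentration}
We begin with the statement for one function.
\begin{theorem}
  \label{thm:fixed}
  Let $\Delta=f(S)-\E[f(S)]$, let $V$ be given by \eqref{eq:V}, and fix $x\ge0$ and $y>0$. With probability at least $1-e^{-x}$,
  \[
    |\Delta|\le\sqrt{2(y+V)\pr{x+\frac12\ln\pr{1+\frac Vy}}}~.
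  \]
  Moreover, with probability at least $1-\frac43e^{-x}$,
  \[
    |\Delta|\le\sqrt{3(\E[V]+V)\,x}~.
  \]
\end{theorem}
Call a pair of random variables $(\Delta,V)$ with $V\ge0$ \textbf{$\Phi$-bounded} if
\begin{equation}
  \label{eq:bounded}
  \E[\Phi(\Delta,y+V)]\le\Phi(0,y)=\frac1{\sqrt y}\qquad\text{for all }y>0~.
\end{equation}
Given the next lemma, Theorem~\ref{thm:fixed} is the case of Theorem~\ref{thm:pac} below in which $\Theta$ has one element.
\begin{lemma}
  \label{lem:bounded}
  The pair $(\Delta,V)$ of Theorem~\ref{thm:fixed} is $\Phi$-bounded.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:bounded}}
\label{sec:proof_lemma}
We first check the two properties of $\Phi$.
\begin{lemma}
  \label{lem:Phi}
  The function $\ln\Phi$, and hence $\Phi$, is convex on $\R\times(0,\infty)$. For all $a,u\in\R$ and $v>0$,
  \begin{equation}
    \label{eq:two_point}
    \tfrac12\Phi(a+u,v+u^2)+\tfrac12\Phi(a-u,v+u^2)\le\Phi(a,v)~.
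  \end{equation}
\end{lemma}
\begin{proof}
  Both $a^2/v$ and $-\ln v$ are convex in $(a,v)$, which gives the first claim.
  For the second, put $w=v+u^2$ and $t=au/w$. Since $v\le w$ and $u^2/w=1-v/w\le\ln(w/v)$,
  \[
    \frac{(a\pm u)^2}{2w}-\frac{a^2}{2v}
    =\pm t-\frac{a^2u^2}{2vw}+\frac{u^2}{2w}
    \le\pm t-\frac{t^2}2+\frac12\ln\frac wv~.
  \]
  This says that $\Phi(a\pm u,w)\le\Phi(a,v)\,e^{\pm t-t^2/2}$. Average over the two signs and use $\cosh t\le e^{t^2/2}$.
\end{proof}

Now let $u_k=f(S)-f(S^{(k)})$. Starting from $(a_0,v_0)=(0,y)$, define
\[
  a_k=a_{k-1}+\E_k[u_k]~,\qquad v_k=v_{k-1}+\E_k[u_k^2]~.
\]
By independence, $\E_k[u_k]=\E_k[f(S)]-\E_{k-1}[f(S)]$, so $(a_n,v_n)=(\Delta,y+V)$. For each $k$,
\[
  \E[\Phi(a_k,v_k)]\le\E\br{\Phi(a_{k-1}+u_k,\,v_{k-1}+u_k^2)}\le\E[\Phi(a_{k-1},v_{k-1})]~.
\]
The first step is Jensen's inequality for $\E_k$ on the event $\{v_k<\infty\}$, outside of which $\Phi(a_k,v_k)=0$.
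For the second, exchange $X_k$ and $X_k'$.
This preserves the law of $(S,X_k')$, leaves $(a_{k-1},v_{k-1})$ unchanged, and turns $u_k$ into $-u_k$.
The middle term therefore equals its average over the two signs of $u_k$, and \eqref{eq:two_point} applies.
Chaining these inequalities over $k=1,\dots,n$ gives \eqref{eq:bounded}.\qed

\section{PAC-Bayesian Bounds}
\label{sec:pac}
In this section $(\Delta_\vartheta,V_\vartheta)_{\vartheta\in\Theta}$ is any family of pairs with $V_\vartheta\ge0$, defined on the same probability space as $S$.
We fix a probability measure $p^0$ on $\Theta$ and a probability kernel $\hat p$ from $\sZ$ to $\Theta$.
Given $S$ and the family, the parameter $\theta$ has law $\ps=\hat p(\cdot\,|\,S)$.

\begin{theorem}
  \label{thm:pac}
  Suppose that every pair $(\Delta_\vartheta,V_\vartheta)$ is $\Phi$-bounded, which holds in particular if the family is canonical.
  Fix $x\ge0$ and $y>0$. With probability at least $1-e^{-x}$,
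  \begin{equation}
    \label{eq:main1}
    |\E[\Delta_\theta\,|\,S]|\le\sqrt{2\pr{y+\E[V_\theta\,|\,S]}\pr{\KL+x+\frac12\ln\pr{1+\frac{\E[V_\theta\,|\,S]}y}}}~.
  \end{equation}
  Moreover, with probability at least $1-\frac43e^{-x}$,
  \begin{equation}
    \label{eq:main2}
    |\E[\Delta_\theta\,|\,S]|\le\sqrt{2\pr{\E[V_\theta]+\E[V_\theta\,|\,S]}\pr{\KL+\frac{3x}2}}~.
  \end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:pac}}
\label{sec:proof_theorem}
Abbreviate $A=\E[\Delta_\theta\,|\,S]$, $B=\E[V_\theta\,|\,S]$, $K=\KL$ and $\Phi_\vartheta=\Phi(\Delta_\vartheta,y+V_\vartheta)$, and let
\[
  M=\sqrt y\;\E\br{\int\Phi_\vartheta\,p^0(\mathrm d\vartheta)\,\middle|\,S}~,\qquad R=1+\frac By~.
\]
By Tonelli's theorem and \eqref{eq:bounded}, $\E[M]\le1$.
Both bounds are trivial where $B$ or $K$ is infinite.
Elsewhere, let $r=\mathrm d\ps/\mathrm dp^0$, so that $K=\E[\ln r(\theta)\,|\,S]$.
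Jensen's inequality, first for $\ln\Phi$ and then for the logarithm, gives
\[
  \ln\Phi(A,y+B)-K
  \le\E\br{\ln\frac{\Phi_\theta}{r(\theta)}\,\middle|\,S}
  \le\ln\E\br{\frac{\Phi_\theta}{r(\theta)}\,\middle|\,S}
  \le\ln\frac M{\sqrt y}~.
\]
The last step holds because $\ps(\mathrm d\vartheta)/r(\vartheta)$ is the restriction of $p^0$ to $\{r>0\}$.
Writing out $\Phi$, we obtain
\begin{equation}
  \label{eq:master}
  \frac{A^2}{2(y+B)}-K\le\ln\pr{M\sqrt R}~.
\end{equation}
By Markov's inequality, $M\le e^x$ with probability at least $1-e^{-x}$, and then \eqref{eq:master} gives \eqref{eq:main1}.

For \eqref{eq:main2} we may assume $\E[V_\theta]<\infty$. Take any positive $y\ge\E[V_\theta]$, so that $\E[R]\le2$. By AM-GM,
\begin{equation}
  \label{eq:amgm}
  \pr{M\sqrt R}^{2/3}=(M\cdot M\cdot R)^{1/3}\le\frac{2M+R}3~,
\end{equation}
and the right-hand side has expectation at most $4/3$.
By Markov's inequality, $\ln(M\sqrt R)\le3x/2$ with probability at least $1-\frac43e^{-x}$.
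Substituting this in \eqref{eq:master} with $y=\E[V_\theta]$ proves \eqref{eq:main2}. If $\E[V_\theta]=0$, let $y\downarrow0$ instead.

It remains to check that canonical families satisfy the hypothesis. The Gaussian integral, Tonelli's theorem and \eqref{eq:canonical} give
\[
  \E[\Phi_\vartheta]
  =\E\br{\int_\R e^{\lambda\Delta_\vartheta-\lambda^2(y+V_\vartheta)/2}\,\frac{\mathrm d\lambda}{\sqrt{2\pi}}}
  \le\int_\R e^{-\lambda^2y/2}\,\frac{\mathrm d\lambda}{\sqrt{2\pi}}
  =\frac1{\sqrt y}~,
\]
which is \eqref{eq:bounded}.\qed

\subsection{PAC-Bayesian Efron-Stein Inequalities}
Let $S$ have independent components, and let $(f_\vartheta)_{\vartheta\in\Theta}$ be real functions on $\sZ$ with each $f_\vartheta(S)$ integrable.
For fixed $\vartheta$, put $\Delta_\vartheta=f_\vartheta(S)-\E[f_\vartheta(S)]$ and let $V_\vartheta$ be the proxy \eqref{eq:V} of $f_\vartheta$.
By Lemma~\ref{lem:bounded}, each of these pairs is $\Phi$-bounded.
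Theorem~\ref{thm:pac} thus gives \eqref{eq:main1} and \eqref{eq:main2}, which imply \eqref{eq:KS1} and \eqref{eq:KS2}.
The Gaussian integral at the end of Section~\ref{sec:proof_theorem} is not used here.

The proof also yields two refinements.
First, $\Phi$ is even in $a$, so the pairs $(|\Delta_\vartheta|,V_\vartheta)$ are $\Phi$-bounded too, and both bounds hold with the larger quantity $\E[|\Delta_\theta|\,|\,S]$ on the left.
Second, in the present setting $A$ and $B$ are ordinary integrals against $\ps$, and $M$ does not involve the posterior.
Hence \eqref{eq:main1} holds for all posteriors simultaneously on the event $\{M\le e^x\}$.

\appendix
\section{Other Proofs}
\label{sec:other}
\paragraph{The moment bounds.}
\citet{KS19} reach their tail bounds through two moment estimates, which form their Theorem~4.
We did not need these, but they also follow from \eqref{eq:master}.
Let $T$ be the left-hand side of \eqref{eq:master}.
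In our notation, the estimates read
\[
  \E\br{R^{-1/2}e^{T}}\le1
  \qquad\text{and}\qquad
  \E\br{\exp\pr{x\sqrt{2T_+}}}\le2e^{x^2}~,
\]
where $T_+=\max\{T,0\}$. The first is for any $y>0$, and the second is for $x\ge0$ and $y=\E[V_\theta]\in(0,\infty)$.

The first holds because $R^{-1/2}e^T\le M$.
For the second, let $W=(2M+R)/3$, so that $W\ge1/3$ and $\E[W]\le4/3$.
By \eqref{eq:master} and \eqref{eq:amgm}, $e^T\le W^{3/2}$.
Since $x\sqrt{2T_+}\le x^2+T_+/2$,
\[
  \exp\pr{x\sqrt{2T_+}}\le e^{x^2}\max\{1,W^{3/4}\}\le e^{x^2}\pr{W+\tfrac23}~.
\]
Taking expectations gives the claim.\qed

\end{document}
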